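\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{bm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Th}{{\rm Th}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Memory-free TAP dynamics with rotation invariant couplings:\\ a short proof by reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the convergence theorem of \c{C}akmak and Opper for their memory-free iteration of the Thouless-Anderson-Palmer (TAP) equations. The external field is constant and nonzero. The coupling matrix is rotation invariant with a non-degenerate limiting spectrum, and the resolvent used by the iteration is assumed to exist and stay bounded. When the thermodynamic limit is taken first, the iterates form a Gaussian process, and under the de Almeida-Thouless (AT) criterion they converge at the predicted exponential rate. The proof draws the Gaussian trajectory first and fits a Haar matrix to it by reflections applied backwards in time. It needs neither the law of a Haar matrix under linear constraints nor a diagrammatic expansion.
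\end{abstract}

\maketitle

\section{Introduction}
The TAP equations \cite{TAP} describe the magnetizations of a mean field spin glass as a fixed point of a random nonlinear map. For the Sherrington-Kirkpatrick (SK) model, Bolthausen \cite{Bolthausen} found an iteration of these equations which converges up to the AT line \cite{AT}. For general rotation invariant couplings, \c{C}akmak and Opper \cite{CO} proposed a \emph{memory-free} iteration, a relative of orthogonal and vector approximate message passing \cite{Ma,VAMP,Takeuchi}. Their main result is that its iterates become Gaussian in the thermodynamic limit and that they converge, at an explicit rate, under the AT criterion. Their derivation uses the dynamical functional method \cite{Opper16}, which is not mathematically rigorous.

Rigorous proofs of the Gaussian limit are now available, and they are of two kinds. The first kind follows the iteration forwards in time and keeps track of the part of the Haar matrix of eigenvectors which has not yet been revealed \cite{VAMP,Takeuchi,Fan,Cakmak26}. Fan and Wu \cite{FanWu} applied this theory to the present algorithm and deduced its convergence at high temperature. The second kind expands the iterates into sums over trees or diagrams \cite{DLS,GJKP}. Both kinds cover much more than the theorem of \cite{CO}, and both require considerable bookkeeping.

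In this paper we give a proof which avoids that bookkeeping. We draw the expected Gaussian trajectory first. We then construct a Haar matrix for which this trajectory nearly solves the iteration, and conclude by Lipschitz continuity. Such a direct comparison is due to Reeves \cite{Reeves} in the case of Gaussian matrices. Building Haar matrices from reflections is classical \cite{Stewart}, and Lu \cite{Lu} does it adaptively along an iteration. The step which, to our knowledge, is new is to apply the reflections in \emph{reverse} order of time. The matrix being reflected is then always an unconstrained Haar matrix, independent of the two vectors being matched, and nothing has to be projected out.

Sections~\ref{model}--\ref{iteration} fix the model, the TAP equations and the algorithm. Section~\ref{limit} establishes the Gaussian limit and Section~\ref{convergence} gives the convergence and its rate. Section~\ref{comparison} compares the proof with earlier ones, and Section~\ref{summary} concludes. The reflection lemma and the scalar computations are proved in the Appendix.

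\section{Ising models with rotation invariant couplings}\label{model}
A configuration $\bm s\in\{-1,1\}^N$ has Gibbs weight proportional to $\exp(\frac12\bm s^\top\bm J\bm s+h\sum_i s_i)$, where $h\neq0$. The coupling matrix is
\begin{equation}
\bm J=\bm O^\top\bm D\bm O
\end{equation}
with $\bm O$ a Haar orthogonal matrix and $\bm D$ real and diagonal. We take $\bm D$ to be deterministic; random spectra are treated in Remark~\ref{random}.

\begin{assumption}\label{as1}
As $N\to\infty$, the empirical eigenvalue distribution of $\bm D$ converges weakly to a probability distribution $\nu$. This is not a point mass, and its support has a finite supremum $\lambda_{\max}$.
\end{assumption}

Scalar functions act on vectors componentwise. Inner products and norms on $\RR^N$ are \emph{normalized}:
\begin{equation}
\langle\bm a,\bm b\rangle\doteq\frac1N\bm a^\top\bm b,\qquad \Vert\bm a\Vert^2\doteq\langle\bm a,\bm a\rangle .
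\end{equation}
We write $\bm a\simeq\bm b$ if $\Vert\bm a-\bm b\Vert\to0$ almost surely as $N\to\infty$. A list $\bm a_1,\ldots,\bm a_n$ of fixed length is \emph{asymptotically orthonormal} if $\langle\bm a_j,\bm a_k\rangle\to\delta_{jk}$ almost surely. The letter $u$ denotes a standard Gaussian variable.

\section{TAP equations and the AT criterion}\label{tapsec}
The Green function ${\rm G}(z)\doteq\int(z-x)^{-1}\,{\rm d}\nu(x)$ is a decreasing bijection from $(\lambda_{\max},\infty)$ onto an interval $(0,{\rm G}_{\max})$. On this interval the R-transform is ${\rm R}(\omega)\doteq{\rm G}^{-1}(\omega)-1/\omega$. Since $\nu$ is not a point mass, Jensen's inequality gives $-{\rm G}'>{\rm G}^2$. Hence, for $\omega={\rm G}(z)$,
\begin{equation}
1-\omega^2{\rm R}'(\omega)=-\frac{{\rm G}(z)^2}{{\rm G}'(z)}\in(0,1).\label{jensen}
\end{equation}
With $\Th(x)\doteq\tanh(h+x)$, the TAP equations for the magnetizations $\bm m$ read \cite{Parisi,Adatap}
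\begin{subequations}\label{tap}
\begin{align}
\bm m&=\Th(\bm J\bm m-{\rm R}(\chi)\bm m),\label{tapm}\\
\chi&=\EE\big[\Th'\big(\sqrt{(1-\chi){\rm R}'(\chi)}\,u\big)\big].\label{chi}
\end{align}
\end{subequations}

\begin{assumption}\label{as2}
The number $\chi\in(0,1)$ solves \eqref{chi} and satisfies $\chi<{\rm G}_{\max}$. For large $N$, the distance from $\lambda\doteq{\rm G}^{-1}(\chi)$ to the eigenvalues of $\bm D$ is bounded below by a positive constant.
\end{assumption}

The first part is the condition imposed in \cite{CO}; we do not need $\chi$ to be unique. The second part says that the resolvent in the algorithm below is bounded. It holds whenever the largest eigenvalue tends to $\lambda_{\max}$, as is assumed in \cite{FanWu}. Some condition of this kind is necessary, see Remark~\ref{random}.

From now on ${\rm R}$ and ${\rm R}'$ mean ${\rm R}(\chi)$ and ${\rm R}'(\chi)$. We set
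\begin{equation}
\sigma^2\doteq(1-\chi){\rm R}',\qquad
\kappa\doteq\frac{\chi^2{\rm R}'}{1-\chi^2{\rm R}'},\qquad
\eta\doteq\EE[\Th'(\sigma u)^2],\qquad
\mu\doteq1-\frac{1-\eta{\rm R}'}{1-\chi^2{\rm R}'}.\label{constants}
\end{equation}
By \eqref{jensen}, $\sigma^2$ and $\kappa$ are positive, and the AT criterion
\begin{equation}
\eta{\rm R}'<1\label{AT}
\end{equation}
is equivalent to $\mu<1$. The AT line $\eta{\rm R}'=1$ corresponds to $\mu=1$.

\section{Memory-free iteration of the TAP equations}\label{iteration}
The algorithm of \cite{CO} starts from $\bm\gamma(0)\sim\mathcal N(\bm0,\sigma^2{\bf I})$, independent of $\bm J$, and computes
\begin{equation}
\bm\gamma(t)=\bm Af(\bm\gamma(t-1)),\qquad t=1,2,\ldots\label{dynamics}
\end{equation}
where
\begin{equation}
f(x)\doteq\frac1\chi\Th(x)-x,\qquad \bm A\doteq\frac1\chi(\lambda{\bf I}-\bm J)^{-1}-{\bf I}.
\end{equation}
We have $\vert f'\vert\le1/\chi$, and \eqref{chi} says exactly that
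\begin{equation}
\EE[f'(\sigma u)]=0.\label{divfree}
\end{equation}
Write $\bm A=\sqrt\kappa\,\bm O^\top\bm B\bm O$ with the deterministic diagonal matrix $\bm B\doteq\kappa^{-1/2}[\chi^{-1}(\lambda{\bf I}-\bm D)^{-1}-{\bf I}]$. The only facts about the spectrum that we shall use are (see Appendix~\ref{dscalar})
\begin{equation}
\Vert\bm B\Vert_{\rm op}=O(1),\qquad\frac1N{\rm tr}(\bm B)\to0,\qquad\frac1N{\rm tr}(\bm B^2)\to1.\label{traces}
\end{equation}

The magnetizations are estimated by $\bm m(t)\doteq\chi[f(\bm\gamma(t-1))+\bm\gamma(t)]$. By \eqref{dynamics}, $(\lambda{\bf I}-\bm J)\bm m(t)=f(\bm\gamma(t-1))$. As $\lambda={\rm R}+1/\chi$, this means $\bm\gamma(t)=\bm J\bm m(t)-{\rm R}\bm m(t)$. The error in \eqref{tapm} is therefore
\begin{equation}
\Vert\bm m(t)-\Th(\bm J\bm m(t)-{\rm R}\bm m(t))\Vert=\chi\Vert f(\bm\gamma(t-1))-f(\bm\gamma(t))\Vert\le\Vert\bm\gamma(t)-\bm\gamma(t-1)\Vert.\label{residual}
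\end{equation}

\section{Gaussian dynamics in the thermodynamic limit}\label{limit}
We begin with the limiting covariance. For standard Gaussian variables $u,u'$ which are jointly Gaussian with correlation $r\in[0,1]$, let
\begin{equation}
\psi(r)\doteq\frac{\kappa}{\sigma^2}\EE[f(\sigma u)f(\sigma u')].
\end{equation}
In Appendix~\ref{dscalar} we show that $\psi$ is continuous, strictly increasing and strictly convex on $[0,1]$, with
\begin{equation}
\psi(0)>0,\qquad\psi(1)=1,\qquad\psi'(1)=\mu>0.\label{psi}
\end{equation}
Hence the sequence $q_0\doteq0$, $q_{t+1}\doteq\psi(q_t)$ increases strictly and stays below $1$. For $t,s\geq0$ we define
\begin{equation}
\mathcal C(t,t)\doteq\sigma^2,\qquad\mathcal C(t,s)\doteq\sigma^2q_{\min(t,s)}\quad(t\neq s).\label{cov}
\end{equation}
This kernel is positive definite: $\mathcal C/\sigma^2$ is the covariance of a Brownian motion at the times $q_t$, plus a diagonal matrix with entries $1-q_t>0$. By construction, a centered Gaussian process $\phi(t)$ with covariance $\mathcal C$ satisfies
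\begin{equation}
\mathcal C(t,s)=\kappa\,\EE[f(\phi(t-1))f(\phi(s-1))],\qquad t,s\geq1.\label{recursion}
\end{equation}
Moreover, if $\xi$ is centered and jointly Gaussian with $\phi(t)$, Gaussian integration by parts and \eqref{divfree} give
\begin{equation}
\EE[\xi f(\phi(t))]=\EE[\xi\phi(t)]\,\EE[f'(\sigma u)]=0.\label{stein}
\end{equation}
Since $\Th(x)=\chi[f(x)+x]$, we can use \eqref{stein} to rewrite \eqref{recursion} as
\begin{equation}
\mathcal C(t,s)=\frac{\EE[\Th(\phi(t-1))\Th(\phi(s-1))]-\chi^2\mathcal C(t-1,s-1)}{1/{\rm R}'-\chi^2}.
\end{equation}
Together with $\mathcal C(t,t)=\sigma^2$ and $\mathcal C(t,0)=0$ for $t>0$, this is the recursion of \cite{CO}.

\begin{theorem}\label{th1}
Let $h\neq0$, let Assumptions~\ref{as1} and~\ref{as2} hold, and fix $T$. On an extension of the probability space there are vectors $\bm\phi(0),\ldots,\bm\phi(T)$ whose $N$ rows $(\phi_i(0),\ldots,\phi_i(T))$ are independent with law $\mathcal N(\bm0,\mathcal C)$, such that
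\begin{equation}
\Vert\bm\gamma(t)-\bm\phi(t)\Vert\to0,\qquad0\le t\le T,\label{close}
\end{equation}
almost surely and in mean square as $N\to\infty$. Moreover, $\langle\bm\gamma(t),\bm\gamma(s)\rangle\to\mathcal C(t,s)$ almost surely and in mean, and the trajectory $(\gamma_i(0),\ldots,\gamma_i(T))$ of each site converges in law to $\mathcal N(\bm0,\mathcal C)$.
\end{theorem}

This is the memory-free property: a single site follows a Gaussian process with no retarded self-interaction. The AT criterion is not required for it. The rest of this section proves the theorem.

\subsection{Fitting a Haar matrix by reflections}
A Haar matrix can be made to map one asymptotically orthonormal list to another, provided that each pair of vectors contains a fresh Gaussian vector.

\begin{lemma}\label{fit}
Fix $n$ and let $\bm y_0,\ldots,\bm y_n$ be independent $\mathcal N(\bm0,{\bf I})$ vectors in $\RR^N$. For $1\le k\le n$ let $(\bm a_k,\bm b_k)$ be a pair in which one member, specified in advance, is $\bm y_k$ and the other is a function of $\bm y_0,\ldots,\bm y_{k-1}$. Suppose that each of the lists $(\bm a_k)$ and $(\bm b_k)$ is asymptotically orthonormal. Then, on an extension of the probability space, there is a Haar matrix $\bm O$ independent of $\bm y_0$ such that $\bm O\bm a_k\simeq\bm b_k$ for all $k$.
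\end{lemma}

The matrix is explicit. Let $\bm H(\bm w)\doteq{\bf I}-2\bm w\bm w^\top/(\bm w^\top\bm w)$ be the reflection along $\bm w$, with $\bm H(\bm0)\doteq{\bf I}$. Take a Haar matrix $\bm O_n$ independent of $(\bm y_0,\ldots,\bm y_n)$ and define
\begin{equation}
\bm w_k\doteq\bm O_k\bm a_k-\bm b_k,\qquad\bm O_{k-1}\doteq\bm H(\bm w_k)\bm O_k,\qquad k=n,n-1,\ldots,1.\label{reflect}
\end{equation}
Then $\bm O\doteq\bm O_0$. Step $k$ preserves the Haar distribution, moves $\bm O_k\bm a_k$ close to $\bm b_k$, and hardly disturbs the pairs matched before. These three facts are verified in Appendix~\ref{dfit}.

\subsection{The two lists}
Let $\bm u(0),\ldots,\bm u(T)$ and $\bm v(1),\ldots,\bm v(T)$ be independent $\mathcal N(\bm0,{\bf I})$ vectors. Factor the deterministic matrix $(\mathcal C(t,s))_{1\le t,s\le T}$ as $\mathcal L\mathcal L^\top$, with $\mathcal L$ lower triangular and invertible. Put $\bm\phi(0)\doteq\sigma\bm u(0)$, and for $1\le t\le T$ define $\bm\phi(t)$ and $\bm x(t)$ by
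\begin{equation}
\bm\phi(t)=\sum_{s=1}^t\mathcal L(t,s)\bm u(s),\qquad
\sqrt\kappa\,f(\bm\phi(t-1))=\sum_{s=1}^t\mathcal L(t,s)\bm x(s).\label{white}
\end{equation}
The vectors $\bm\phi(t)$ have the law required in the theorem, and $\bm x(t)$ is a componentwise function of $\bm u(0),\ldots,\bm u(t-1)$. We apply Lemma~\ref{fit} with $n=2T$, $\bm y_0=\bm u(0)$ and
\begin{equation}
\begin{array}{c|ccccc}
k&1&2&\cdots&2T-1&2T\\ \hline
\bm y_k&\bm v(1)&\bm u(1)&\cdots&\bm v(T)&\bm u(T)\\
\bm a_k&\bm x(1)&\bm u(1)&\cdots&\bm x(T)&\bm u(T)\\
\bm b_k&\bm v(1)&\bm B\bm v(1)&\cdots&\bm v(T)&\bm B\bm v(T)
\end{array}\label{lists}
\end{equation}
In each column, one of $\bm a_k,\bm b_k$ is $\bm y_k$ and the other depends only on $\bm y_0,\ldots,\bm y_{k-1}$.

It remains to check orthonormality. By \eqref{recursion}, the matrix with entries $\EE\langle\bm x(t),\bm x(s)\rangle$ is $\mathcal L^{-1}(\mathcal L\mathcal L^\top)\mathcal L^{-\top}={\bf I}$. By \eqref{stein}, $\EE\langle\bm x(t),\bm u(s)\rangle=0$ for all $t,s$. Thus $\EE\langle\bm a_j,\bm a_k\rangle=\delta_{jk}$. Likewise \eqref{traces} gives $\EE\langle\bm b_j,\bm b_k\rangle\to\delta_{jk}$. Each of these inner products is an average of $N$ independent terms with uniformly bounded fourth moments, so its fourth central moment is $O(N^{-2})$. By Markov's inequality and the Borel-Cantelli lemma, both lists are asymptotically orthonormal.

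\subsection{Comparison with the iteration}
Lemma~\ref{fit} now yields a Haar matrix $\bm O$, independent of $\bm\phi(0)$, with $\bm O\bm x(t)\simeq\bm v(t)$ and $\bm O\bm u(t)\simeq\bm B\bm v(t)$. The pair $(\bm O,\bm\phi(0))$ has exactly the law of the pair $(\bm O,\bm\gamma(0))$ in the algorithm, so we identify them. (Formally, for each $N$ we draw the auxiliary variables from their conditional law given this pair. Our almost sure statements all rest on the Borel-Cantelli lemma, so they hold for any dependence between different $N$.)

Since $\bm B$ is bounded,
\begin{equation}
\bm O^\top\bm B\bm O\bm x(t)\simeq\bm O^\top\bm B\bm v(t)\simeq\bm u(t).
\end{equation}
Taking the linear combinations in \eqref{white}, we find that the Gaussian trajectory nearly solves the iteration:
\begin{equation}
\bm Af(\bm\phi(t-1))\simeq\bm\phi(t).\label{nearly}
\end{equation}
The map $\bm\gamma\mapsto\bm Af(\bm\gamma)$ is Lipschitz, uniformly in large $N$, and $\bm\gamma(0)=\bm\phi(0)$. Hence \eqref{dynamics} and \eqref{nearly} give $\bm\gamma(t)\simeq\bm\phi(t)$ for $t=1,\ldots,T$ in turn. Also $\langle\bm\phi(t),\bm\phi(s)\rangle\to\mathcal C(t,s)$ almost surely, again by the fourth moment bound. This proves the almost sure assertions.

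To pass to expectations, note that
\begin{equation}
\Vert\bm\gamma(t)\Vert\le\Vert\bm A\Vert_{\rm op}\big(\chi^{-1}+\Vert\bm\gamma(t-1)\Vert\big),\qquad\EE\Vert\bm\phi(t)\Vert^4\le3\sigma^4.\label{moments}
\end{equation}
So $\EE\Vert\bm\gamma(t)\Vert^4$ is bounded in $N$, and uniform integrability gives the convergence in mean square and in mean.

Finally, the law of $(\bm A,\bm\gamma(0))$ is invariant under permutations of the sites, so all trajectories $\gamma_i(\cdot)$ have the same law. For a $1$-Lipschitz function $F$ on $\RR^{T+1}$, averaging over $i$ gives
\begin{equation}
\big\vert\EE[F(\gamma_i(\cdot))]-\EE[F(\phi_i(\cdot))]\big\vert\le\sum_{t=0}^T\EE\Vert\bm\gamma(t)-\bm\phi(t)\Vert\to0.
\end{equation}
Theorem~\ref{th1} is proved.

\section{Convergence of the iterates}\label{convergence}
By Theorem~\ref{th1}, the limit
\begin{equation}
\Delta(t,s)\doteq\lim_{N\to\infty}\EE\Vert\bm\gamma(t)-\bm\gamma(s)\Vert^2
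\end{equation}
exists, and it is also the almost sure limit without the expectation. From \eqref{cov} we read off
\begin{equation}
\Delta(t,s)=2\sigma^2\big(1-q_{\min(t,s)}\big),\qquad t\neq s.\label{delta}
\end{equation}
Only the scalar sequence $q_t$ is left to study. This is done in Appendix~\ref{dth2}, with the following result.

\begin{theorem}\label{th2}
Let $h\neq0$ and let Assumptions~\ref{as1} and~\ref{as2} hold. Then $0<\Delta(t+1,s+1)<\Delta(t,s)$ for all $t\neq s$, and
\begin{equation}
\lim_{t,s\to\infty}\Delta(t,s)=0\quad\text{if and only if}\quad\eta{\rm R}'\le1.
\end{equation}
In that case $\Delta(t,s)\le2\sigma^2\mu^{\min(t,s)}$, and with $\Delta(t,\infty)\doteq\lim_{s\to\infty}\Delta(t,s)$,
\begin{equation}
\lim_{\substack{t,s\to\infty\\ t\neq s}}\frac{\Delta(t+1,s+1)}{\Delta(t,s)}=\mu=1-\frac{1-\eta{\rm R}'}{1-\chi^2{\rm R}'},\qquad
\lim_{t\to\infty}\frac1t\ln\Delta(t,\infty)=\ln\mu.\label{rate}
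\end{equation}
\end{theorem}

Under the AT criterion \eqref{AT} we have $0<\mu<1$, and this is the convergence theorem of \cite{CO} in the whole AT region. By \eqref{residual}, the mean square error of $\bm m(t)$ in the TAP equations is then at most $2\sigma^2\mu^{t-1}$ in the thermodynamic limit.

\begin{remark}[Random spectra]\label{random}
\normalfont Let $\bm D$ be random and independent of $(\bm O,\bm\gamma(0))$, and let Assumptions~\ref{as1} and~\ref{as2} hold almost surely with non-random $\nu$ and $\chi$. Then both theorems hold conditionally on $\bm D$. In particular, $\Vert\bm\gamma(t)-\bm\gamma(s)\Vert^2$ converges almost surely to \eqref{delta}. If $\Vert\bm A\Vert_{\rm op}$ has a deterministic bound, then by \eqref{moments} and dominated convergence the expectations may include the average over $\bm D$.

Some control of the eigenvalues near $\lambda$ is unavoidable, because $\EE[\Vert\bm\gamma(1)\Vert^2\,\vert\,\bm D]=\frac1N{\rm tr}(\bm A^2)\,\EE[f(\sigma u)^2]$. One eigenvalue at distance $1/N$ from $\lambda$ makes this diverge. For the SK model its average over $\bm D$ is infinite at every $N$, since the eigenvalue density is positive at $\lambda$. There, $\Delta$ has to be understood conditionally on $\bm D$ or as an almost sure limit.
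\end{remark}

\section{Comparison with previous derivations}\label{comparison}
The derivation in \cite{CO} imports an effective process from the saddle point calculation of \cite{Opper16}. That process involves a response matrix and all free cumulants of $\bm A$, and its memory terms are afterwards shown to vanish. Here these objects never arise. The absence of memory is the orthogonality \eqref{stein}, and two moments of $\bm B$ suffice because they determine the inner products in the last row of \eqref{lists}.

The conditioning proofs \cite{VAMP,Takeuchi,Fan} use the law of a Haar matrix given the linear constraints imposed by all earlier iterates \cite[Lemma~4]{VAMP}. Each new iterate is split into its projection on the past and a remainder. One then carries through the induction the joint empirical laws on both sides of $\bm O$, the limits of the random projection coefficients, and the invertibility of the Gram matrices. Lu's construction \cite{Lu} encodes the same constraints by reflections on shrinking subspaces, chosen forwards in time. A Gram-Schmidt version of it is the starting point of the finite-sample analysis in \cite{Cakmak26}.

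The one-step invariance in Appendix~\ref{dfit} is a coordinate-free variant of \cite[Lemma~1]{Lu}. The saving comes from the order of the steps. If the pairs were matched forwards in time, the current matrix would depend on the Gaussian vectors that determine the next pair, and this dependence is what forces the projections. In \eqref{reflect}, the matrix $\bm O_k$ is independent of all the pairs that remain to be matched. We therefore need no constrained Haar measure and no orthogonalization or inversion involving random vectors. The law of large numbers is applied only to independent terms, and never to the actual iterates.

Reeves \cite{Reeves} couples a Gaussian matrix to the comparison process by orthogonalizing its trajectory forwards in time, and then uses Lipschitz stability as we do after \eqref{nearly}. A Gaussian matrix is also built from previously drawn Gaussian vectors in \cite{CSX}. Lemma~\ref{fit} supplies such a coupling for Haar matrices. The deterministic change of basis \eqref{white} is in the spirit of \cite{MW}. On the scalar side we claim no new method: the convexity argument follows \cite{Bolthausen}, and a power series in the correlation already appears in \cite{CO}.

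\section{Summary and Outlook}\label{summary}
Under Assumptions~\ref{as1} and~\ref{as2} and for $h\neq0$, we have proved the Gaussian limit, the convergence and the convergence rate of the memory-free iteration. The random matrix part of the argument consists of the $2T$ reflections \eqref{reflect}. As in \cite{CO}, the limit $N\to\infty$ precedes the limit $t\to\infty$, and the result concerns the TAP equations rather than the exact Gibbs magnetizations.

The earlier methods remain more general in other respects. They treat non-constant fields \cite{FanWu}, iterations with memory terms \cite{Fan}, and ensembles without rotation invariance \cite{DLS,GJKP}. It would be interesting to know whether a backward construction can also shorten the analysis of those ensembles.

\appendix

\section{Proof of Lemma~\ref{fit}}\label{dfit}
\subsection{The Haar distribution is preserved}
We show by downward induction that $\bm O_k$ in \eqref{reflect} is a Haar matrix independent of $(\bm y_0,\ldots,\bm y_k)$. This holds for $k=n$. Assume it for some $k\geq1$ and condition on $\bm y_0,\ldots,\bm y_{k-1}$. One member of $(\bm a_k,\bm b_k)$ is then fixed, the other is standard Gaussian, and $\bm O_k$ is an independent Haar matrix. Recall that $\bm O_{k-1}=\bm H(\bm O_k\bm a_k-\bm b_k)\bm O_k$, and let $\bm S$ be any fixed orthogonal matrix.

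If $\bm b_k$ is the Gaussian member, the substitution $(\bm O_k,\bm b_k)\mapsto(\bm S\bm O_k,\bm S\bm b_k)$ preserves the joint law. It turns $\bm O_{k-1}$ into $\bm S\bm O_{k-1}$, because $\bm H(\bm S\bm w)=\bm S\bm H(\bm w)\bm S^\top$.

If $\bm a_k$ is the Gaussian member, the substitution $(\bm O_k,\bm a_k)\mapsto(\bm O_k\bm S,\bm S^\top\bm a_k)$ preserves the joint law. It leaves $\bm w_k$ unchanged and turns $\bm O_{k-1}$ into $\bm O_{k-1}\bm S$.

The conditional law of $\bm O_{k-1}$ is thus left or right invariant, so it is the Haar distribution whatever the values of $\bm y_0,\ldots,\bm y_{k-1}$. This closes the induction.

\subsection{The pairs are matched}
By the first part, $\langle\bm b_k,\bm O_k\bm a_k\rangle=\langle\bm c,\bm y_k\rangle$, where the vector $\bm c$, equal to $\bm O_k\bm a_k$ or $\bm O_k^\top\bm b_k$, is independent of $\bm y_k$. Given $\bm c$, this is a centered Gaussian variable with variance $\Vert\bm c\Vert^2/N$, so its modulus exceeds $\epsilon\Vert\bm c\Vert$ with probability at most $2e^{-N\epsilon^2/2}$. Since $\Vert\bm c\Vert\to1$, the Borel-Cantelli lemma gives, almost surely,
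\begin{equation}
\langle\bm b_k,\bm O_k\bm a_k\rangle\to0\qquad\text{and hence}\qquad\Vert\bm w_k\Vert^2\to2.\label{two}
\end{equation}

We now show by downward induction that $\bm O_k\bm a_j\simeq\bm b_j$ for all $j>k$. For $k=n$ there is nothing to prove. Assume the claim for some $k\geq1$ and let $j\geq k$. Then, almost surely,
\begin{equation}
\langle\bm w_k,\bm O_k\bm a_j\rangle=\langle\bm a_k,\bm a_j\rangle-\langle\bm b_k,\bm O_k\bm a_j\rangle\to\delta_{jk}.
\end{equation}
Indeed, the last inner product tends to zero by \eqref{two} if $j=k$, and by the induction hypothesis and $\langle\bm b_k,\bm b_j\rangle\to0$ if $j>k$. Therefore
\begin{equation}
\bm O_{k-1}\bm a_j=\bm O_k\bm a_j-\frac{2\langle\bm w_k,\bm O_k\bm a_j\rangle}{\Vert\bm w_k\Vert^2}\bm w_k\simeq\bm O_k\bm a_j-\delta_{jk}\bm w_k\simeq\bm b_j.
\end{equation}
This is the claim for $k-1$. The two parts at $k=0$ prove the lemma.

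\section{Derivations of \eqref{traces} and \eqref{psi}}\label{dscalar}
\subsection{Derivation of \eqref{traces}}
The eigenvalues of $\sqrt\kappa\bm B$ are the images of those of $\bm D$ under $a(x)\doteq[\chi(\lambda-x)]^{-1}-1$. By Assumption~\ref{as2}, some fixed open interval around $\lambda$ meets neither the support of $\nu$ nor, for large $N$, the spectrum of $\bm D$. Outside this interval $a$ is bounded and continuous. So $\bm B$ is bounded, and the normalized traces of $\sqrt\kappa\bm B$ and $\kappa\bm B^2$ converge to
\begin{equation}
\int a\,{\rm d}\nu=\frac{{\rm G}(\lambda)}{\chi}-1=0,\qquad
\int a^2\,{\rm d}\nu=-\frac{{\rm G}'(\lambda)}{\chi^2}-1=\frac{1}{1-\chi^2{\rm R}'}-1=\kappa,
\end{equation}
where we have used \eqref{jensen}.

\subsection{Derivation of \eqref{psi}}
We use the standard Hermite expansion \cite[Chapter~11]{ODonnell}. If $F$ is smooth with bounded derivative and has coefficients $F_k$ in the orthonormal Hermite basis, then $\EE[F(u)F(u')]=\sum_{k\geq0}F_k^2r^k$ and $\EE[F'(u)^2]=\sum_{k\geq0}kF_k^2$. Here $F_0=\EE[F(u)]$ and $F_1=\EE[uF(u)]$. For $F(u)=\sqrt\kappa f(\sigma u)/\sigma$ this gives
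\begin{equation}
\psi(r)=\sum_{k\geq0}p_kr^k,\qquad p_k\doteq F_k^2\geq0.
\end{equation}
The sum $\Th(x)+\Th(-x)$ has the sign of $h\neq0$ for every $x$, so $\psi(0)=p_0>0$. Integration by parts and \eqref{divfree} give $\EE[uf(\sigma u)]=0$, so $p_1=0$. As $f$ is not constant, $p_k>0$ for some $k\geq2$. Thus $\psi$ is continuous, strictly increasing and strictly convex on $[0,1]$.

The decomposition $\Th(\sigma u)/\chi=f(\sigma u)+\sigma u$ is orthogonal, and $\EE[\Th(\sigma u)^2]=1-\chi$ because $\Th'=1-\Th^2$. Hence
\begin{equation}
\EE[f(\sigma u)^2]=\frac{1-\chi}{\chi^2}-\sigma^2=\frac{\sigma^2}{\kappa},
\end{equation}
which is $\psi(1)=1$. Finally, the left derivative at $1$ is
\begin{equation}
\psi'(1)=\sum_{k\geq0}kp_k=\kappa\,\EE[f'(\sigma u)^2]=\kappa\Big(\frac{\eta}{\chi^2}-1\Big)=\frac{(\eta-\chi^2){\rm R}'}{1-\chi^2{\rm R}'}=\mu,
\end{equation}
and the series shows that it is positive.

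\section{Proof of Theorem~\ref{th2}}\label{dth2}
Positivity and strict monotonicity follow from \eqref{delta} and $q_t<q_{t+1}<1$.

Suppose that $\eta{\rm R}'>1$, that is $\mu>1$. By \eqref{psi} we have $\psi(r)<r$ for some $r\in(0,1)$. Since $\psi$ is increasing, $q_t\le r$ for all $t$. So $\Delta(t,s)\geq2\sigma^2(1-r)$ whenever $t\neq s$.

Suppose now that $\eta{\rm R}'\le1$, that is $\mu\le1$. The strictly convex function $\psi$ lies above its tangent at $1$:
\begin{equation}
1-\psi(r)<\mu(1-r)\le1-r,\qquad0\le r<1.
\end{equation}
The first inequality gives $1-q_t\le\mu^t$, which is the stated bound on $\Delta$. The two together show that $1$ is the only fixed point of $\psi$ in $[0,1]$. The increasing sequence $q_t$ therefore tends to $1$, and
\begin{equation}
\frac{1-q_{t+1}}{1-q_t}=\frac{\psi(1)-\psi(q_t)}{1-q_t}\to\psi'(1)=\mu.
\end{equation}
By \eqref{delta}, this is the first limit in \eqref{rate}. Since $\Delta(t,\infty)=2\sigma^2(1-q_t)$, the second follows by averaging the logarithms of these ratios.

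\end{document}
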